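\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PERM}{P_{\rm PERM}}
\newcommand{\DST}{P_{\rm DST}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mnnc}{mnnc}

\title{A Short Proof of Lower Bounds for Scalar Tropical Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hertrich and Stargalla showed that circuits built from $\max$, $+$, and multiplication by positive constants need $2^{\Omega(n)}$ plus gates to compute the maximum weight of a bipartite perfect matching or of a directed spanning tree.
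We derive both results from a single elementary argument of about one page, which counts permutations and uses no decomposition of the circuit.
It gives the bound $\Omega(2^n/\sqrt n)$ for both problems, which improves both exponents and is optimal up to a polynomial factor.
\end{abstract}

\section{Introduction}

A \emph{tropical circuit} computes with the operations $\max$ and $+$, and is the standard model of pure dynamic programming~\cite{Juk23}.
With a view towards neural networks, Hertrich and Stargalla~\cite{HS26} added gates that multiply by a positive constant and named the result a \emph{scalar tropical circuit} (STC).
The function computed by an STC is always the \emph{support function} $f_P(x)=\max_{z\in P}x^\top z$ of some polytope $P$.
We write $\size_+(\Phi)$ for the number of plus gates of an STC $\Phi$.

The two main theorems of~\cite{HS26} state that $\size_+(\Phi)\in2^{\Omega(n)}$ when $P$ is the Birkhoff polytope $\PERM$ or the directed spanning tree polytope $\DST$.
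For circuits without scalar gates, this goes back to Jerrum and Snir~\cite{JS82}.

\subsection{Our Contributions}

\paragraph{Lower Bounds on the Number of Plus Gates.}
We give one short proof of both theorems, in the following sharper form.

\begin{theorem}\label{thm:perm}
Let $n\ge2$ and let $\PERM$ be the Birkhoff polytope of $K_{n,n}$.
If an STC $\Phi$ computes $f_{\PERM}$, then $\size_+(\Phi)\ge\binom{n}{\lfloor n/2\rfloor}$.
\end{theorem}

\begin{theorem}\label{thm:dst}
Let $n\ge3$ and let $\DST$ be the directed spanning tree polytope on $n$ nodes.
If an STC $\Phi$ computes $f_{\DST}$, then $\size_+(\Phi)\ge\binom{n-1}{\lfloor (n-1)/2\rfloor}$.
\end{theorem}

Both bounds have order $2^n/\sqrt n$, while $\mathcal O(n2^n)$ gates suffice~\cite{JS82,HS26}.
Up to polynomial factors, the bounds in~\cite{HS26} are about $2^{0.918n}$ and $(9/7)^n$.
That paper asks whether they can be raised to the values $2^n$ and $(4/3)^n$ that Jerrum and Snir obtained without scalar gates.
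The two theorems show that they can.
For directed spanning trees, we know of no earlier bound with base $2$ even for ordinary tropical circuits.

\paragraph{Proof Techniques.}
The proof in~\cite{HS26} first writes $P$ as the convex hull of few Minkowski sums.
This takes an induction that removes a gate, splits the traces of the circuit into two groups, and rebuilds a smaller circuit.
Each polytope then needs its own analysis of the Minkowski sums it contains, followed by its own count.

We leave the circuit as it is, and we count only once.
Perfect matchings are permutations, and so are those directed spanning trees that are Hamiltonian paths.
We send each permutation $\sigma$ of $N$ indices to a plus gate that divides the indices into classes of size at most $N/2$.
The key point is that the gate and the prefix $\sigma_1,\dots,\sigma_{t-1}$ determine the class of $\sigma_t$.
Hence $\sigma$ can be recovered from its orders within the classes, and at most $\lfloor N/2\rfloor!\,\lceil N/2\rceil!$ permutations are sent to the same gate.
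The only outside fact we use is that a polytope is determined by its support function.

\paragraph{Implications on Neural Networks.}
Let $\mnnc(P)$ be the least number of neurons in an input-convex rank-$2$ maxout network for $f_P$~\cite{HL24}.
Our argument allows plus gates of any in-degree, so it passes to networks without the quadratic loss incurred in~\cite{HS26}.

\begin{corollary}\label{cor:nn}
Both $\mnnc(\PERM)$ and $\mnnc(\DST)$ lie in $\Omega(2^n/\sqrt n)$.
\end{corollary}

Unrestricted maxout networks compute $f_{\DST}$ with $\mathcal O(n^3)$ neurons~\cite{FGK16,HS26}, so this sharpens the separation found in~\cite{HS26}.

\subsection{Further Related Work}

Several of our ingredients have precedents.
Following a solution down from the output, and looking at a product gate through its two inputs and its surrounding context, are ideas of Jerrum and Snir~\cite{JS82}, developed further by Jukna~\cite{Juk16,Juk23}.
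Lemma~\ref{lem:descend} is their propagation step with a dilation factor added; compare also~\cite[Claim~3.6]{KN25}.
From Hertrich and Stargalla~\cite{HS26} we take the polytope attached to a gate and the idea of measuring it by the number of rows it occupies.
They also observe that row sums are constant on a Minkowski summand.
Lemma~\ref{lem:agree} extends this observation from equations to inequalities that are tight at one vertex, which is what lets us treat trees like matchings.
Kluk and Nederlof~\cite{KN25} have used Hamiltonian paths to bound tropical circuits for directed spanning trees in graphs of small pathwidth, by way of communication complexity.

A different separation between input-convex and unrestricted networks follows from the work of Black, Hertrich, Kober, and Loho~\cite{BHKL26}.
It rests on an exponential lower bound on extension complexity, and no such bound holds for $\PERM$ or $\DST$.

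\subsection{Outlook}

The case of undirected spanning trees was left open in~\cite{HS26}.
In Section~\ref{sec:undirected}, which the results above do not depend on, we show that our two lemmas give a $2^{\Omega(n)}$ bound there too.
The bound of Jukna and Seiwert~\cite{JS19} for ordinary tropical circuits is $2^{\Omega(\sqrt n)}$.
We do not know the right base of the exponential in this case.
Nor do we settle the question from~\cite{HS26} of whether scalar gates help for some 0-1 polytope.

\section{Preliminaries}

\paragraph{Notation.}
Let $[N]=\{1,\dots,N\}$.
A permutation of $[N]$ is written as a sequence $\sigma=(\sigma_1,\dots,\sigma_N)$, and $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$.
For a finite set $E$, a vector $z\in\R^E$, and $C\subseteq E$, we put $z(C)=\sum_{e\in C}z_e$ and $\supp(z)=\{e: z_e\neq0\}$.

\paragraph{Scalar Tropical Circuits.}
An STC is a directed acyclic graph, possibly with parallel arcs, that has one output gate.
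Its input gates hold a variable $x_e$ with $e\in E$, or the constant $0$.
A $\max$ gate takes the maximum of two incoming values, a plus gate adds its incoming values, and a scalar gate multiplies one incoming value by a constant $\alpha>0$.
Plus gates have in-degree two in~\cite{HS26}.
We permit any positive in-degree, which only strengthens a lower bound.

Each gate $v$ computes the support function of a polytope $P_v\subseteq\R^E_{\ge0}$.
At an input gate, $P_v$ consists of a unit vector or the origin.
At $\max$, plus, and scalar gates, respectively, it is obtained from the polytopes of the predecessors as
\[
P_v=\conv(P_u\cup P_w),\qquad P_v=P_{u_1}+\dots+P_{u_k},\qquad P_v=\alpha P_u .
\]
If the circuit computes $f_P$ on $\R^E$, then the polytope at the output gate is $P$.

\paragraph{Maxout Networks.}
A rank-$2$ maxout network is an acyclic network in which every neuron other than the inputs takes the maximum of two affine functions of its predecessors.
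Its size is the number of these neurons.
It is \emph{monotone} if no weight is negative, and \emph{input-convex} if only weights on arcs from the inputs may be negative.

\section{A General Lower Bound by Counting Permutations}\label{sec:general}

Fix a polytope $P$ with vertices in $\{0,1\}^E$ and an STC $\Phi$ computing $f_P$.
We say that a gate $v$ \emph{carries} a vertex $m$ of $P$ if
\[
m\in b+\lambda P_v\subseteq P\qquad\text{for some } b\in\R^E_{\ge0}\text{ and }\lambda>0 .
\]
The output gate carries every vertex, with $b=0$ and $\lambda=1$.

\begin{lemma}\label{lem:descend}
If a $\max$ gate carries $m$, then so does one of its predecessors.
If a plus gate or a scalar gate carries $m$, then so do all of its predecessors.
\end{lemma}
\begin{proof}
At a $\max$ gate, $m$ is a convex combination of a point of $b+\lambda P_u$ and a point of $b+\lambda P_w$.
Both points lie in $P$, so the vertex $m$ equals one of them.
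At a plus gate, write $m=b+\lambda(p_1+\dots+p_k)$ with $p_j\in P_{u_j}$; for the predecessor $u_i$, replace $b$ by $b+\lambda\sum_{j\ne i}p_j$.
At a scalar gate, replace $\lambda$ by $\lambda\alpha$.
\end{proof}

\paragraph{Blockers.}
A set $C\subseteq E$ is a \emph{blocker} if it meets the support of every vertex of $P$, so that $z(C)\ge1$ for all $z\in P$.
It \emph{isolates} the element $e$ in the vertex $m$ if $C\cap\supp(m)=\{e\}$.
For a gate $v$, let
\[
h_v(C)=\min_{z\in P_v}z(C)\ \ge 0 .
\]

\begin{lemma}\label{lem:agree}
If $v$ carries $m$, and two blockers $C,C'$ isolate the same element $e$ in $m$, then $h_v(C)=h_v(C')$.
\end{lemma}
\begin{proof}
Write $m=b+\lambda p$ with $p\in P_v$.
For every $z\in P_v$, the point $b+\lambda z$ lies in $P$, so
\[
b(C)+\lambda z(C)\ \ge\ 1\ =\ m(C)\ =\ b(C)+\lambda p(C).
\]
Thus $h_v(C)=p(C)$.
As $b,p\ge0$, we have $\supp(p)\subseteq\supp(m)$, and hence $h_v(C)=p_e$.
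The same holds for $C'$.
\end{proof}

\begin{proposition}\label{prop:general}
Let $N\ge2$ and let $R_1,\dots,R_N$ be pairwise disjoint blockers.
Suppose that we are given a vertex $m_\sigma$ for every permutation $\sigma$ of $[N]$, and a blocker $C(\tau)$ for every sequence $\tau$ of fewer than $N$ distinct indices, such that
\begin{equation}\label{eq:hyp}
R_{\sigma_t}\text{ and }C(\sigma_{<t})\text{ isolate the same element in }m_\sigma\qquad\text{for all $\sigma$ and all $t\in[N]$.}
\end{equation}
Then $\size_+(\Phi)\ge\binom{N}{\lfloor N/2\rfloor}$.
\end{proposition}
\begin{proof}
Let $I_v=\{i\in[N]:h_v(R_i)>0\}$, and call a gate $v$ \emph{large} if $|I_v|>N/2$.
The output gate is large because the $R_i$ are blockers.
No input gate is large because the $R_i$ are disjoint.
Send each permutation $\sigma$ to the first large gate, in a fixed topological order, that carries $m_\sigma$.

Consider a gate $v$ that receives a permutation $\sigma$.
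If $v$ were a $\max$ or scalar gate, every predecessor $u$ would satisfy $I_u\supseteq I_v$, and Lemma~\ref{lem:descend} would give an earlier large gate carrying $m_\sigma$.
So $v$ is a plus gate.
Its predecessors $u_1,\dots,u_k$ all carry $m_\sigma$, and therefore none of them is large.
Also $I_v=I_{u_1}\cup\dots\cup I_{u_k}$, since $h_v=h_{u_1}+\dots+h_{u_k}$.
Put two indices of $[N]$ in the same \emph{class} if they lie in exactly the same sets $I_{u_j}$.
A class is either contained in some $I_{u_j}$ or equal to $[N]\setminus I_v$, so it has at most $\lfloor N/2\rfloor$ elements.

For every $\sigma$ sent to $v$, Lemma~\ref{lem:agree} and~\eqref{eq:hyp} give
\[
\sigma_t\in I_{u_j}\iff h_{u_j}\bigl(C(\sigma_{<t})\bigr)>0\qquad(t\in[N],\ j\in[k]).
\]
So the prefix $\sigma_{<t}$ determines the class of $\sigma_t$.
If we know the order in which $\sigma$ lists each class, we can therefore recover $\sigma$ from left to right: $\sigma_t$ is the first unused index of its class.
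Consequently $v$ receives at most $a_1!\cdots a_r!$ permutations, where $a_1,\dots,a_r$ are the sizes of the classes.

This product does not decrease if we move indices into a largest class until it has $\lfloor N/2\rfloor$ elements, and then merge all other classes.
Hence each plus gate receives at most $\lfloor N/2\rfloor!\,\lceil N/2\rceil!$ of the $N!$ permutations.
\end{proof}

\section{The Lower Bound for the Birkhoff Polytope}

Here $E=[n]\times[n]$, and the vertices of $\PERM$ are the $n\times n$ permutation matrices.

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Take $N=n$ and let $m_\sigma$ have support $\{(\sigma_t,t):t\in[n]\}$.
Let $R_i$ be row $i$ and let $C(\sigma_{<t})$ be column $t$.
Rows and columns are blockers, and the rows are disjoint.
Both row $\sigma_t$ and column $t$ isolate $(\sigma_t,t)$ in $m_\sigma$, so Proposition~\ref{prop:general} applies.
\end{proof}

\section{The Lower Bound for the Directed Spanning Tree Polytope}

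Here $E$ is the set of arcs $(i,j)$ with $i\in[n-1]$ and $j\in[n]\setminus\{i\}$.
The vertices of $\DST$ are the characteristic vectors of the arc sets in which each $i\in[n-1]$ has exactly one outgoing arc and has a directed path to the root $n$.

\begin{proof}[Proof of Theorem~\ref{thm:dst}]
Take $N=n-1$, write $\sigma_0=n$, and let $m_\sigma$ be the path $\sigma_N\to\dots\to\sigma_1\to\sigma_0$.
Let $R_i$ consist of the arcs leaving $i$; these sets are disjoint blockers.
Let $C(\sigma_{<t})$ consist of the arcs that enter $\{\sigma_0,\dots,\sigma_{t-1}\}$ from outside.
This is a blocker, because some node lies outside this set and must reach the root.
Both $R_{\sigma_t}$ and $C(\sigma_{<t})$ isolate the arc $(\sigma_t,\sigma_{t-1})$ in $m_\sigma$, so Proposition~\ref{prop:general} applies.
\end{proof}

This completes the proof of the two main theorems.
The passage to networks follows~\cite{HS26}, except that a weighted sum now costs a single plus gate.

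\begin{proof}[Proof of Corollary~\ref{cor:nn}]
Let $P$ be either polytope.
Hertrich and Loho~\cite[Proposition~3.2]{HL24} show that, for a polytope in the nonnegative orthant, some monotone rank-$2$ maxout network of size $\mnnc(P)$ computes $f_P$.
Deleting all biases replaces the function $g$ at each neuron by $x\mapsto\lim_{s\to\infty}g(sx)/s$, so the output is still $f_P$.
Every neuron is now the maximum of two nonnegative linear combinations.
Each combination is either the constant $0$ or is computed by scalar gates and one plus gate.
We obtain an STC with at most $2\mnnc(P)$ plus gates, to which Theorem~\ref{thm:perm} or~\ref{thm:dst} applies.
\end{proof}

\section{A Lower Bound for the Undirected Spanning Tree Polytope}\label{sec:undirected}

Jerrum and Snir~\cite{JS82} exploit that a gate rules out one of the two arcs $(i,j)$ and $(j,i)$ for many pairs of nodes.
Our lemmas make this idea available for undirected trees, where an edge at a leaf has a natural direction.

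\begin{proposition}
Let $n\ge4$ and let $P$ be the convex hull of the characteristic vectors of the spanning trees of $K_n$.
If an STC $\Phi$ with plus gates of in-degree two computes $f_P$, then $\size_+(\Phi)\ge(36/35)^{\lfloor(n-1)/12\rfloor}$.
\end{proposition}
\begin{proof}
Let $N=n-1$, let $R_i$ be the blocker formed by the edges at node $i\in[N]$, and define $I_v$ as before.
Input gates have $|I_v|\le2\le 2N/3$.
As in Proposition~\ref{prop:general}, the first gate with $|I_v|>2N/3$ that carries a given tree is a plus gate.
Its predecessor $u$ with the larger set $I_u$, with ties broken in a fixed way, carries the tree and satisfies $N/3<|I_u|\le2N/3$.
So at most $\size_+(\Phi)$ such gates $u$ together carry all trees.
Fix one of them.

Call an ordered pair $(i,j)$ of distinct nodes of $[N]$ \emph{bad} if $h_u(R_i)\ne\max_{z\in P_u}z_{\{i,j\}}$.
If $i\in I_u$ and $j\notin I_u$, then $h_u(R_i)\neq h_u(R_j)$, so $(i,j)$ or $(j,i)$ is bad.
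On the other hand, suppose that $u$ carries a tree $m=b+\lambda p$ in which $i$ is a leaf with edge $e=\{i,j\}$.
The proof of Lemma~\ref{lem:agree} gives $h_u(R_i)=p_e$.
Moreover, $b_e+\lambda z_e\le1=b_e+\lambda p_e$ for all $z\in P_u$.
Thus $(i,j)$ is not bad.

Choose a uniformly random permutation $\sigma$ of $[N]$.
Form a tree by joining $\sigma_s$ to $n$ for odd $s$, and to $\sigma_{s-1}$ for even $s$; the latter nodes are leaves.
Let $t\le N/12$ and condition on $\sigma_1,\dots,\sigma_{2t-2}$.
Both $I_u$ and $[N]\setminus I_u$ still contain at least $N/6$ unused nodes, so $(\sigma_{2t},\sigma_{2t-1})$ is bad with probability at least $1/36$.
Hence $u$ carries the random tree with probability at most $(35/36)^{\lfloor N/12\rfloor}$, and a union bound finishes the proof.
\end{proof}

\end{document}
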